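\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb}
\usepackage[tbtags]{amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\boldsymbol{P}}
\newcommand{\EE}{\boldsymbol{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\one}{\mathbf{1}}

\title{\sf On the Smallest Bahadur -- Kiefer Remainders along\\ Monotone Sequences of Intermediate Sample Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\small\it Gribkova and Helmers gave almost sure bounds for two Bahadur -- Kiefer remainders: that of the $k_n$-th order statistic, and that of the sum of the order statistics between the population and the sample quantile. We determine how far these bounds can be improved by the choice of $k_n$. The sequence may depend on the whole infinite sample, but must be nondecreasing, with $k_n/n\to0$ and $k_n/\log n\to\infty$. A H\"older condition of order greater than $1/2$ is imposed on the relative changes of the quantile density. For $k_n=n^{\beta+o(1)}$, $0<\beta<1$, the factors $(\log n)^{3/4}$ and $(\log n)^{5/4}$ in the two bounds can be reduced to $(\log k_n)^{1/2}$ and no further, and we find the best constants. For unrestricted growth of $k_n$ we obtain an integral test. It shows that the factors $(\log\log n)^{-1/2}$ and $(\log n)^{-1}(\log\log n)^{-3/2}$, respectively, are attainable, and that neither exponent of $\log\log n$ can be lowered. The lower bounds hold for all such sequences simultaneously. They are attained by random sequences which use the underlying distribution but no future observations.}
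\end{abstract}

\section{Introduction}

Bahadur \cite{bah} showed that a sample quantile is a linear function of the empirical distribution function up to an error $n^{-3/4+o(1)}$. Kiefer found the exact size of the error, both at a fixed level \cite{k67} and uniformly in the level \cite{k70}. In this paper the level $k_n/n$ tends to zero, and we ask how small the error can be kept if the nondecreasing sequence $k_n$ is chosen in the most favourable way.

Let $X_1,X_2,\dots$ be i.i.d.\ random variables with distribution function $F$. Write $X_{1:n}\le\dots\le X_{n:n}$ for the order statistics of the first $n$ of them, $F_n$ for their empirical distribution function, and $\xi_p=F^{-1}(p)$. Given a real function $G$, put $H=G\circ F^{-1}$ and $v=H'$. Thus $v(p)=G'(\xi_p)/F'(\xi_p)$ in the regular case. For $p=k/n$ define $R_1$ and $R_2$ by
\begin{align}
G(X_{k:n})-G(\xi_p)&=-[F_n(\xi_p)-p]\,v(p)+R_1(n,k),\label{rep1}\\
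\int_{X_{k:n}}^{\xi_p}\bigl(G(x)-G(\xi_p)\bigr)\,dF_n(x)&=-\tfrac12[F_n(\xi_p)-p]^2\,v(p)+R_2(n,k).\label{rep2}
\end{align}
Here $\int_a^b$ means $\int_{(a,b]}$ if $a\le b$ and $-\int_{(b,a]}$ otherwise. We measure the remainders by
\[
\rho_1(n,k)=\frac{n\,|R_1(n,k)|}{k^{1/4}\,|v(k/n)|},\qquad
\rho_2(n,k)=\frac{n^2\,|R_2(n,k)|}{k^{3/4}\,|v(k/n)|}.
\]

Almost sure representations of intermediate order statistics were obtained by Watts \cite{watts} and Chanda \cite{chanda}. Gribkova and Helmers \cite[Theorems 2.1--2.4]{gh} treated both \eqref{rep1} and \eqref{rep2}, the latter because it supplies the quadratic term in the expansion of a slightly trimmed sum. Under a regularity condition on $v$, their results give, for each nonrandom sequence with $k_n/n\to0$ and $k_n/\log n\to\infty$,
\begin{equation}\label{ghb}
\rho_1(n,k_n)=O\bigl((\log n)^{3/4}\bigr),\qquad \rho_2(n,k_n)=O\bigl((\log n)^{5/4}\bigr)\qquad\text{a.s.}
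\end{equation}
For the uniform distribution and nonrandom sequences of this kind which satisfy the usual monotonicity conditions, the theorem of Einmahl and Mason \cite{em} on the tail Bahadur -- Kiefer process replaces the first bound by $O((\log k_n)^{1/2}(\log\log n)^{1/4})$. In the uniform case $R_2$ is a version of the Vervaat error, whose behaviour at a fixed level and in the supremum norm was described by Cs\'aki, Cs\"org\H o, F\"oldes, Shi and Zitikis \cite{ccfsz}. For a recent account of the uniform theory, and its extension to directional quantiles, see Ahidar-Coutrix \cite{ac}.

These results concern a sequence fixed in advance or a supremum over levels. They do not say what happens along the best sequence, and we know of no earlier lower bound that holds for all monotone sequences at once. We prove such bounds, with exact constants, and construct sequences which attain them.

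The mechanism is as follows. Near a level where the standardized empirical process equals $a$, the largest value of $\rho_1$ is about $(|a|\log k)^{1/2}$. This is a local form of Kiefer's ratio theorem (\cite{k70}; see Shorack \cite{sho}, Deheuvels and Mason \cite{dm} and Einmahl \cite{ein}). For $\rho_2$ the corresponding size is $(|a|^3\log k/3)^{1/2}$; cf.\ \cite{ccfsz}. If $k_n$ is nondecreasing, $k_n/n$ cannot jump downwards over the levels where these values occur. A sequence with small remainders can therefore make appreciable progress towards zero only while $|a|$ is small, and has to wait otherwise. Along its path $a$ behaves like an Ornstein -- Uhlenbeck process, as a normalized Brownian sheet does along a decreasing curve. The occupation time of an interval by this process gives the constants.

\section{Statement of results}

We consider the left tail only, and assume the following condition throughout.

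\medskip\noindent
$[B]$. {\it For some $u_0\in(0,1]$ the function $F^{-1}$ is strictly increasing on $(0,u_0)$, and $H$ has a nonvanishing derivative $v$ there. Moreover, for some $C<\infty$ and $\lambda\in(1/2,1]$,
\[
|v(u')/v(u)-1|\le C\,|u'/u-1|^{\lambda}\qquad\text{if } u,u'\in(0,u_0),\quad 1/2\le u'/u\le2 .
\]}

The last inequality holds with $\lambda=1$ if $uv'(u)/v(u)$ is bounded, as is assumed in \cite[Corollary 2.4]{gh}. The borderline exponent $1/2$, which suffices for \eqref{ghb}, is not treated here.

A sequence of integers $k_n$, defined for all large $n$, is called {\it admissible} if it is nondecreasing, $k_n/n\to0$ and $k_n/\log n\to\infty$. An assertion made with probability one for every admissible sequence has one exceptional set for all of them, so it covers sequences chosen after seeing $X_1,X_2,\dots$. A random sequence is {\it adapted} if $k_n$ is a measurable function of $X_1,\dots,X_n$. This function may depend on $F$ and $G$.

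Fix $i\in\{1,2\}$ and put
\[
m=2i-1,\qquad s_i(z)=\bigl(|z|^m/m\bigr)^{1/2}.
\]
Let $\Phi$ be the standard normal distribution function. For $0<\beta<1$ define $z_\beta>0$ by
\begin{equation}\label{zb}
2\bigl(1-\Phi(z_\beta)\bigr)=\frac{\beta}{2-\beta}.
\end{equation}

\begin{theorem}\label{t1}
Suppose that $[B]$ holds.

{\rm(a)} With probability one, for every $\beta\in(0,1)$ and every admissible sequence with $\liminf\log k_n/\log n\le\beta$,
\begin{equation}\label{low}
\limsup_{n\to\infty}\frac{\rho_i(n,k_n)}{(\log k_n)^{1/2}}\ \ge\ s_i(z_\beta).
\end{equation}

{\rm(b)} For each $\beta\in(0,1)$ there is an adapted sequence which, with probability one, is admissible, satisfies $\log k_n/\log n\to\beta$, and gives equality in \eqref{low}.
\end{theorem}

The best constants are thus $z_\beta^{1/2}$ for \eqref{rep1} and $(z_\beta^3/3)^{1/2}$ for \eqref{rep2}. They tend to infinity as $\beta\to0$ and to zero as $\beta\to1$. Remainders of smaller order than $(\log k_n)^{1/2}$ require $\log k_n\sim\log n$, and this case is the subject of the next theorem.

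\begin{theorem}\label{t2}
Suppose that $[B]$ holds. Let $y$ be a positive function on $[1,\infty)$ such that $y(\tau)^2/\tau$ is nonincreasing and tends to zero, and $\liminf_{\tau\to\infty}\tau^2y(\tau)>0$. Put
\[
I(n)=\frac1{\sqrt{2\pi}}\int_1^{\log n}\Bigl(\frac{m\,y(\tau)^2}{\tau}\Bigr)^{1/m}d\tau ,
\]
and consider the bound
\begin{equation}\label{yb}
\limsup_{n\to\infty}\frac{\rho_i(n,k_n)}{y(\log n)}\le1 .
\end{equation}

{\rm(a)} With probability one, if an admissible sequence with $\log k_n\sim\log n$ satisfies \eqref{yb}, then $I(\infty)=\infty$ and
\[
\limsup_{n\to\infty}\frac{\log(n/k_n)}{I(n)}\le1 .
\]
If $y$ is bounded, the assumption $\log k_n\sim\log n$ can be omitted.

{\rm(b)} If $I(\infty)=\infty$, there is an adapted sequence which, with probability one, is admissible and satisfies \eqref{yb} and $\log(n/k_n)\sim I(n)$.
\end{theorem}

The theorems are proved in Sections \ref{s3} and \ref{s4}. We first give two consequences.

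\begin{corollary}\label{c1}
Suppose that $[B]$ holds, and let $y$ be positive and nonincreasing, with $\liminf\tau^2y(\tau)>0$. With probability one, an admissible sequence with $\rho_i(n,k_n)=O(y(\log n))$ exists if and only if
\[
\int_1^\infty\Bigl(\frac{y(\tau)^2}{\tau}\Bigr)^{1/m}d\tau=\infty .
\]
In particular, for $\gamma\ge0$,
\begin{align*}
\rho_1(n,k_n)&=O\bigl((\log\log n)^{-\gamma}\bigr)&&\text{is attainable if and only if }\gamma\le1/2,\\
\rho_2(n,k_n)&=O\bigl((\log n)^{-1}(\log\log n)^{-\gamma}\bigr)&&\text{is attainable if and only if }\gamma\le3/2 .
\end{align*}
\end{corollary}

\begin{corollary}\label{c2}
Suppose that $[B]$ holds and fix $\gamma>0$. With probability one, the minimum of $\limsup\rho_1(n,k_n)$ over admissible sequences with $\log(n/k_n)\sim\gamma\log\log n$ is $(2\pi)^{1/4}\gamma^{1/2}$. The minimum of $\limsup\rho_2(n,k_n)$ over admissible sequences with $\log(n/k_n)\sim\gamma(\log n)^{2/3}$ is $(8\pi)^{3/4}\gamma^{3/2}/9$.
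\end{corollary}

Corollary \ref{c1} follows by applying Theorem \ref{t2} to $y,2y,3y,\dots$. For Corollary \ref{c2} take $y\equiv A$. Then $I(n)=A^2(2\pi)^{-1/2}\log\log n$ if $i=1$, and $I(n)\sim3(8\pi)^{-1/2}(3A^2)^{1/3}(\log n)^{2/3}$ if $i=2$. Use part (a) with rational $A$ and part (b) with the stated value.

\begin{remark}\rm
Monotonicity cannot be dropped. By Lemmas \ref{red} and \ref{win}(b) below, with probability one any admissible sequence can be changed by at most $k_n^{3/4}$ so that $\rho_i$ becomes $O((\log k_n)^{-20})$. We also stress that the sequences in parts (b) are random and depend on $i$. We do not claim that nonrandom sequences attain the bounds.
\end{remark}

\begin{example}\rm
Let $F(x)=|x|^{-\alpha}$ for $x\le-1$, where $\alpha>0$, and let $G(x)=x$. Then $v(u)=\alpha^{-1}u^{-1-1/\alpha}$, and $[B]$ holds. For $\beta=2/3$ the right side of \eqref{zb} is $1/2$, so $z_\beta=0.674\ldots$ is the upper quartile of $\Phi$. Along nondecreasing sequences $k_n=n^{2/3+o(1)}$, the smallest upper limits of $\rho_1/(\log k_n)^{1/2}$ and $\rho_2/(\log k_n)^{1/2}$ are approximately $0.82$ and $0.32$.
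\end{example}

\section{Proof of Theorem \ref{t1}}\label{s3}

We may assume that $X_j=F^{-1}(U_j)$, where the $U_j$ are independent and uniform on $(0,1)$. Put $N_n(u)=\sharp\{j\le n:U_j\le u\}$, $S_n(u)=N_n(u)-nu$, and, for $h$ of either sign,
\[
T_1(n,p,h)=S_n(p)-S_n(p-h),\qquad T_2(n,p,h)=n\int_0^hT_1(n,p,u)\,du .
\]
A {\it base point} is a pair $(n,q)$ with $n^{-1}\log n\le q\le u_0/16$. With a base point we associate
\[
\ka=nq,\qquad \ell=\log\ka,\qquad\theta=\ell^{-100},\qquad
\Lambda_i(p,z)=\ka^{-m/4}\,T_i\bigl(n,p,z\sqrt\ka/n\bigr).
\]
Note that $\ka\to\infty$ as $n\to\infty$, uniformly in $q$. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{red}
With probability one, the following holds uniformly over base points as $n\to\infty$. The number $z=S_n(q)/\sqrt\ka$ is $O(\sqrt\ell)$. If $n',k$ are integers and $p$ is real, with
\[
n\le n'\le ne^{2\theta},\qquad |k/(n'q)-1|\le3\theta,\qquad |p-k/n'|\le1/n,
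\]
then $\rho_i(n',k)=|\Lambda_i(p,z)|+O(\ell^{-20})$.
\end{lemma}

\begin{lemma}\label{win}
Fix $\delta,c\in(0,1)$. With probability one, the following holds for all base points with $n$ large and all $|z|\le\ell$.

{\rm(a)} Every subinterval of $[q/2,3q/2]$ of length $q\theta^2$ contains a point $p$ with $|\Lambda_i(p,z)|\ge(1-\delta)s_i(z)\sqrt\ell-\ell^{-20}$.

{\rm(b)} Every subinterval of $[q/2,3q/2]$ of length $q\ka^{-1/4}$ contains a point $p$ with $|\Lambda_i(p,z)|\le\ell^{-20}$.

{\rm(c)} If $\ka\ge n^c$, then $|\Lambda_i(p,z)|\le(1+\delta)s_i(z)\sqrt\ell+\ell^{-20}$ for all $p\in[q/2,3q/2]$.
\end{lemma}

We now define a random sequence of base points $(n_j,q_j)$, called a {\it guide}. It serves both as a barrier in the lower bounds and as a model for the optimal sequences. Its parameters are a positive nonincreasing function $\eps$ on $[1,\infty)$, a number $b\in\{0,2\}$, and an integer $n_0$ exceeding a large nonrandom constant. Put $q_0=n_0^{-1}\log n_0$. Given $(n_j,q_j)$, with associated quantities $\ka_j,\ell_j,\theta_j$, set
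\begin{gather*}
\tau_j=\log n_j,\qquad x_j=\log(1/q_j),\qquad n_{j+1}=\lceil n_je^{\theta_j}\rceil,\qquad t_j=\tau_{j+1}-\tau_j,\\
a_j=\frac{S_{n_j}(q_j)}{\sqrt{\ka_j(1-q_j)}},\qquad \eps_j=\eps(\tau_j)\vee\ell_j^{-6}.
\end{gather*}
Step $j$ is {\it free} if $|a_j|\le\eps_j$, and {\it blocked} otherwise. Define $q_{j+1}$ by
\begin{equation}\label{guide}
\ka_{j+1}=\ka_j\vee\log n_{j+1}\quad\text{(free step)},\qquad
q_{j+1}=q_j\,e^{-b\theta_j^2}\quad\text{(blocked step)},
\end{equation}
and put $d_j=x_{j+1}-x_j$. By induction every $(n_j,q_j)$ is a base point, $\theta_j\le t_j\le2\theta_j$ and $0\le d_j\le t_j$. Also $\ell_j=\tau_j-x_j$. On a free step $0\le t_j-d_j\le t_j/\tau_j$, and $d_j=t_j$ if $\ka_j\ge\tau_{j+1}$. Consequently
\begin{equation}\label{speed}
2d_j=(t_j+d_j)\one\{|a_j|\le\eps_j\}+r_j,\qquad r_j=o(t_j).
\end{equation}
If $\ell_j\sim\tau_j$, then $r_j=O(t_j\tau_j^{-100})$ for large $j$, and so $\sum|r_j|<\infty$.

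The first fact about a guide is an ergodic theorem which allows shrinking intervals.

\begin{lemma}\label{occ}
Let $\eta$ be a positive nonincreasing function on $[1,\infty)$ and put $\eta_j=\eta(\tau_j)$. Suppose that, with probability one, $\eta_j\ge\ell_j^{-6}$ for all large $j$. Put $B_J=\sum_{j<J}\eta_jt_j$. Then, with probability one,
\[
\sum_{j<J}(t_j+d_j)\Bigl[\one\{|a_j|\le\eta_j\}-\bigl(2\Phi(\eta_j)-1\bigr)\Bigr]=o(B_J)+O(1).
\]
\end{lemma}

\noindent{\bf Proof.} Let $\mathcal F_j$ be generated by the counts $N_{n_l}(q_l)$, $l\le j$. The pair $(n_{j+1},q_{j+1})$ is $\mathcal F_j$-measurable and $q_{j+1}\le q_j$. Hence, by induction on $j$, given $\mathcal F_j$ the $N_{n_j}(q_j)$ sample points in $(0,q_j]$ are independent and uniform on this interval, and the observations after time $n_j$ are independent of them and uniform on $(0,1)$. This is the conditioning used in \cite[Lemma 6.1]{gh}. So, given $\mathcal F_j$, the count $N_{n_{j+1}}(q_{j+1})$ is the sum of two independent binomial variables with parameters $(N_{n_j}(q_j),e^{-d_j})$ and $(n_{j+1}-n_j,q_{j+1})$.

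Write $\EE_j$ for conditional expectation, and put
\[
\sigma_j=t_j+\frac{d_j}{1-q_j},\qquad\Delta_j=a_{j+1}-a_j,\qquad E_j=\{|a_j|\le\ell_j\}.
\]
By Lemma \ref{red}, with probability one $E_j$ occurs for all large $j$. On $E_j$ we have $N_{n_j}(q_j)=\ka_j(1+O(\theta_j))$. Thus $S_{n_{j+1}}(q_{j+1})$ has conditional mean $e^{-d_j}S_{n_j}(q_j)$ and conditional variance $\ka_j(1-q_j)\sigma_j(1+O(\theta_j))$. Moreover,
\[
\log\frac{\ka_{j+1}(1-q_{j+1})}{\ka_j(1-q_j)}=t_j-d_j+\frac{q_jd_j}{1-q_j}+O(\theta_j^2).
\]
A centered sum of independent indicators with variance $V$ has fourth moment at most $3V^2+V$, and $\ka_j\theta_j\ge1$. It follows that on $E_j$
\begin{equation}\label{mom}
\EE_j\Delta_j=-\tfrac12\sigma_ja_j+O(\theta_j^2\ell_j),\qquad
\EE_j\Delta_j^2=\sigma_j+O(\theta_j^2\ell_j^2),\qquad
\EE_j|\Delta_j|^3=O(\theta_j^{3/2}).
\end{equation}

Let $\chi$ be an even smooth function with values in $[0,1]$, nonincreasing on $[0,\infty)$ and vanishing outside $[-2,2]$. For $0<w\le\eta(1)$ put $\chi_w(a)=\chi(a/w)$ and $\bar\chi_w=\int\chi_w\,d\Phi$. Define $\psi_w$ by
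\[
\psi_w(0)=0,\qquad\psi_w'(a)=\frac1{\Phi'(a)}\int_0^a(\chi_w-\bar\chi_w)\,d\Phi .
\]
This solves Stein's equation $\psi_w''(a)-a\psi_w'(a)=\chi_w(a)-\bar\chi_w$. For $a\ge2\eta(1)$ we have $\psi_w'(a)=\bar\chi_w(1-\Phi(a))/\Phi'(a)$, and the Mills ratio is bounded on $[0,\infty)$ together with its derivatives. Also $\int|\chi_w-\chi_{w'}|\,da\le4|w-w'|$. Therefore, on the whole line,
\begin{equation}\label{psi}
|\psi_w'|\le Cw,\qquad|\psi_w''|\le C,\qquad|\psi_w'''|\le C/w,\qquad|\psi_w'-\psi_{w'}'|\le C|w-w'|,
\end{equation}
where $C$ depends only on $\chi$ and $\eta(1)$.

Put $Y_j=\psi_{\eta_j}(a_{j+1})-\psi_{\eta_j}(a_j)$. By Taylor's formula, \eqref{mom} and \eqref{psi}, on $E_j$
\begin{equation}\label{ito}
\EE_jY_j=\tfrac12\sigma_j\bigl(\chi_{\eta_j}(a_j)-\bar\chi_{\eta_j}\bigr)+O\bigl(\theta_j^2\ell_j^2+\theta_j^{3/2}/\eta_j\bigr),\qquad \EE_jY_j^2=O(\eta_j^2t_j).
\end{equation}
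The first error term is $o(\eta_jt_j)$, because eventually $\eta_j\ge\ell_j^{-6}$. The martingale $\sum_{j<J}(Y_j-\EE_jY_j)\one_{E_j}$ has predictable quadratic variation $O(B_J)$. By the strong law for square integrable martingales it is $o(B_J)+O(1)$ almost surely.

Next, $a_j=O(\sqrt{\tau_j})$ by Lemma \ref{red}. Telescoping, using \eqref{psi}, and summing by parts, we get
\begin{align*}
\sum_{j<J}Y_j&=O\Bigl(1+\eta_J\sqrt{\tau_J}+\sum_{j<J}(\eta_j-\eta_{j+1})\sqrt{\tau_{j+1}}\Bigr)\\
&=O\Bigl(1+\sum_{j<J}\eta_j\bigl(\sqrt{\tau_{j+1}}-\sqrt{\tau_j}\bigr)\Bigr)=o(B_J)+O(1).
\end{align*}
Together with \eqref{ito} this gives
\[
\sum_{j<J}\sigma_j\bigl(\chi_{\eta_j}(a_j)-\bar\chi_{\eta_j}\bigr)=o(B_J)+O(1).
\]
We may replace $\sigma_j$ by $t_j+d_j$, since $\sum q_jd_j\le C\sum(q_j-q_{j+1})<\infty$.

Finally, for $0<\delta<1$ enclose $\one_{[-1,1]}$ between two functions $\chi$ which coincide with it outside $\{1-\delta<|a|<1+\delta\}$. For each of them $\bar\chi_w$ differs from $2\Phi(w)-1$ by at most $2\delta w$. So the sum in the lemma is at most $(4\delta+o(1))B_J+O(1)$ in absolute value. If $B_J$ is bounded we are done. Otherwise let $\delta\to0$ along a sequence. $\quad\square$

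\medskip
The second fact is that a sequence with small remainders cannot overtake the guide.

\begin{lemma}\label{bar}
Fix $\eps$. With probability one, if an admissible sequence satisfies
\begin{equation}\label{hyp}
\limsup_{n\to\infty}\frac{\rho_i(n,k_n)}{s_i(\eps(\log n))\,(\log k_n)^{1/2}}<1,
\end{equation}
then for every sufficiently large $n_0$ the guide with $b=2$ satisfies $k_{n_j}\ge\ka_j$ for all $j$.
\end{lemma}

\noindent{\bf Proof.} Work on the event where Lemma \ref{red} holds and Lemma \ref{win} holds for all rational $\delta$. Choose a rational $\delta>0$ and a large $n_0$ such that, for $n\ge n_0$, the ratio in \eqref{hyp} is at most $1-3\delta$ and $k_n\ge\log n$. Then $k_{n_0}\ge\ka_0$.

Suppose that $k_{n_j}\ge\ka_j$. If step $j$ is free, then $k_{n_{j+1}}\ge\ka_j\vee\log n_{j+1}=\ka_{j+1}$.

Let step $j$ be blocked, and suppose that $k_{n_{j+1}}<\ka_{j+1}$. Writing $p_n=k_n/n$, we then have
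\[
p_{n_j}\ge q_j,\qquad p_{n_{j+1}}<q_{j+1}<q_j(1-\theta_j^2).
\]
Apply Lemma \ref{win}(a) at $(n_j,q_j)$, with $z=a_j\sqrt{1-q_j}$, to the interval $[q_j(1-\theta_j^2),q_j]$. Let $p$ be the resulting point. Since $k_n$ is nondecreasing, $p_{n+1}\ge p_n-1/n$. Hence the first $n'\ge n_j$ with $p_{n'}\le p$ satisfies $n'\le n_{j+1}$ and $|p_{n'}-p|\le1/n_j$. By Lemma \ref{red},
\[
\rho_i(n',k_{n'})\ge(1-\delta)(1-q_j)^{m/4}s_i(a_j)\sqrt{\ell_j}-O(\ell_j^{-20}).
\]
Here $q_j\le q_0$, $\log k_{n'}=\ell_j+O(\theta_j)$, and $|a_j|>\eps(\log n')\vee\ell_j^{-6}$. In particular $s_i(a_j)\ge\ell_j^{-9}/2$. If $n_0$ is large enough, the ratio in \eqref{hyp} is therefore at least $1-2\delta$ at $n'$, whatever $j$ is. This contradiction completes the induction. $\quad\square$

\medskip
The third fact is that the guide can be followed.

\begin{lemma}\label{con}
Consider a guide with $b=0$ for which $\liminf\ell_j/\tau_j>0$ with probability one. There is an adapted nondecreasing sequence $k_n$, $n\ge n_0$, such that with probability one, uniformly in $n_j\le n<n_{j+1}$ as $j\to\infty$,
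\[
k_n\sim\ka_j,\qquad\rho_i(n,k_n)\le(1+o(1))\,s_i(\eps_j)\,(\log k_n)^{1/2}.
\]
\end{lemma}

\noindent{\bf Proof.} Put $K_j=\lfloor\ka_j-\ka_j^{4/5}\rfloor$, which is nondecreasing in $j$. For $n_j\le n<n_{j+1}$ define $k_n$ as follows. On a free step put $k_n=K_j$. On a blocked step let $K_j^*$ be the smallest integer minimizing $\rho_i(n_j,K)$ over $K_j\le K\le K_j+\ka_j^{3/4}$, and put $k_n=\lceil nK_j^*/n_j\rceil$. This sequence is adapted, since it uses only the $U_j$ below $u_0$, for which $U_j=F(X_j)$. Clearly $k_n\sim\ka_j$.

The sequence is nondecreasing within each step. On a blocked step $\ka_{j+1}=e^{t_j}\ka_j$, and so
\[
K_j\le k_n\le e^{t_j}(K_j+\ka_j^{3/4})+1\le\ka_{j+1}-e^{t_j/5}\ka_{j+1}^{4/5}+3\ka_j^{3/4}\le K_{j+1}.
\]
The last inequality holds because $t_j\ka_j^{4/5}/\ka_j^{3/4}$ is large when $n_0$ is large. Thus the whole sequence is nondecreasing.

Put $z=a_j\sqrt{1-q_j}$. On a free step $|z|\le\eps_j$. Lemmas \ref{red} and \ref{win}(c) then give, for each $\delta>0$ and all large $j$,
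\[
\rho_i(n,k_n)\le(1+\delta)s_i(\eps_j)\sqrt{\ell_j}+O(\ell_j^{-20}).
\]
On a blocked step apply Lemma \ref{win}(b) to $[K_j/n_j,(K_j+\ka_j^{3/4})/n_j]$. By Lemma \ref{red} with $n'=n_j$, some $K$ in the permitted range has $\rho_i(n_j,K)=O(\ell_j^{-20})$. Hence so does $K_j^*$, and $\Lambda_i(K_j^*/n_j,z)=O(\ell_j^{-20})$. Applying Lemma \ref{red} again, with $p=K_j^*/n_j$, we obtain $\rho_i(n,k_n)=O(\ell_j^{-20})$ throughout the step. Since $s_i(\eps_j)\ge\ell_j^{-9}/2$, the lemma follows. $\quad\square$

\medskip
We can now prove the theorem. Let $\eps\equiv z$ be constant and put $P=2\Phi(z)-1$. For either value of $b$, relation \eqref{speed} and Lemma \ref{occ} with $\eta\equiv z$ give $2x_J=P(\tau_J+x_J)+o(\tau_J)$. Hence, with probability one,
\begin{equation}\label{beta}
\frac{\log\ka_J}{\log n_J}=1-\frac{x_J}{\tau_J}\ \longrightarrow\ \beta(z):=\frac{2(1-P)}{2-P}.
\end{equation}
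The function $\beta(\cdot)$ is strictly decreasing, and \eqref{zb} says that $\beta(z_\beta)=\beta$.

For (a), work on the event where \eqref{beta} and Lemma \ref{bar} hold for all rational $z>0$ and all $n_0$. Suppose that an admissible sequence violates \eqref{low}. Then it satisfies \eqref{hyp} with $\eps\equiv z$ for some rational $z<z_\beta$. By Lemma \ref{bar}, $k_n\ge\ka_j$ for $n_j\le n<n_{j+1}$. So $\liminf\log k_n/\log n\ge\beta(z)>\beta$, which proves (a).

For (b), apply Lemma \ref{con} with $\eps\equiv z_\beta$. By \eqref{beta} the resulting sequence satisfies $\log k_n/\log n\to\beta$, and so it is admissible. Its upper limit in \eqref{low} is at most $s_i(z_\beta)$, and equality follows from (a). $\quad\square$

\section{Proof of Theorem \ref{t2}}\label{s4}

Consider a guide, with either value of $b$, whose function $\eps$ tends to zero and satisfies $\liminf\tau^5\eps(\tau)>0$. We claim that, with probability one,
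\begin{equation}\label{slow}
\ell_J\sim\tau_J,\qquad x_J=\frac{1+o(1)}{\sqrt{2\pi}}\int_1^{\tau_J}\eps(\tau)\,d\tau+O(1).
\end{equation}
For each fixed $z>0$ we have $\eps_j\le z$ eventually. By \eqref{speed} and Lemma \ref{occ} with $\eta\equiv z$,
\[
2x_J\le(2\Phi(z)-1)(\tau_J+x_J)+o(\tau_J).
\]
Since $x_J\le\tau_J$, letting $z\to0$ gives $x_J=o(\tau_J)$. This is the first part of \eqref{slow}.

It follows that $\sum|r_j|<\infty$, and that $\eps_j=\eps(\tau_j)\ge\ell_j^{-6}$ for large $j$. So Lemma \ref{occ} applies with $\eta=\eps$. As $2\Phi(w)-1\sim w\sqrt{2/\pi}$ for $w\to0$, it gives
\[
2x_J=(1+o(1))\sqrt{2/\pi}\,\sum_{j<J}(t_j+d_j)\eps(\tau_j)+O(1).
\]
Here $\sum_{j<J}d_j\eps(\tau_j)=o(x_J)+O(1)$ because $\eps\to0$. Also $\sum_{j<J}t_j\eps(\tau_j)=\int_1^{\tau_J}\eps+O(1)$ because $\eps$ is monotone and $t_j\le1$. This proves \eqref{slow}.

Now put $\eps^*(\tau)=(m\,y(\tau)^2/\tau)^{1/m}$, so that
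\[
y(\tau)=s_i(\eps^*(\tau))\sqrt\tau,\qquad I(n)=\frac1{\sqrt{2\pi}}\int_1^{\log n}\eps^*(\tau)\,d\tau .
\]
The function $\eps^*$ is nonincreasing, tends to zero, and satisfies $\liminf\tau^5\eps^*(\tau)>0$.

For (a), let an admissible sequence satisfy \eqref{yb} and $\log k_n\sim\log n$. Then \eqref{hyp} holds with $\eps=(1+\delta)\eps^*$ for every rational $\delta>0$. By Lemma \ref{bar} and \eqref{slow}, for $n_j\le n<n_{j+1}$,
\[
\log(n/k_n)\le x_j+t_j\le(1+\delta+o(1))\,I(n)+O(1).
\]
The left side tends to infinity. Hence $I(\infty)=\infty$, and letting $\delta\to0$ gives the asserted upper limit. If $y$ is bounded, then \eqref{yb} implies $\rho_i(n,k_n)/(\log k_n)^{1/2}\to0$. In that case $\log k_n\sim\log n$ by Theorem \ref{t1}(a).

For (b), apply Lemma \ref{con} with $\eps(\tau)=\eps^*(\tau+1)$. The shift changes the integral in \eqref{slow} by $O(1)$. So $\log(n/k_n)\sim I(n)\to\infty$ and $\log k_n\sim\log n$, and the sequence is admissible. For large $j$ and $n_j\le n<n_{j+1}$ we have $\eps_j\le\eps^*(\log n)$. The bound of Lemma \ref{con} therefore yields \eqref{yb}. $\quad\square$

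\section{Appendix}

Here we prove Lemmas \ref{red} and \ref{win}. The methods are the usual ones for oscillations of empirical processes (cf.\ Stute \cite{stute} and \cite{dm,ein}), but we need uniformity over all base points.

Divide the base points into {\it cells}
\[
2^\mu\le n<2^{\mu+1},\qquad2^\nu\le\ka<2^{\nu+1}.
\]
In a cell, $\ell=\nu\log2+O(1)$. Since $\ka\ge\log n$, there are $O(2^\nu)$ nonempty cells with a given $\nu$. For a rectangle $Q=(n',n'']\times J$, where $n',n''$ are integers and $J$ is an interval, put $|Q|=(n''-n')|J|$ and $S(Q)=\sharp\{j:(j,U_j)\in Q\}-|Q|$.

\begin{lemma}\label{osc}
With probability one, for all base points with $n$ large and all rectangles $Q\subset(0,2n]\times[0,2q]$,
\[
|S(Q)|\le C\bigl(\sqrt{|Q|\,\ell}+\ell\bigr),
\]
where $C$ is an absolute constant.
\end{lemma}

\noindent{\bf Proof.} All rectangles belonging to a cell lie in $(0,2^{\mu+2}]\times[0,2^{\nu-\mu+2}]$. Divide each side of this box into $2^\nu$ equal parts, so that each row and each column has area $16$. Every $Q$ is enclosed between two grid rectangles, the inner one possibly empty, whose areas differ by at most $64$. Counts are monotone under inclusion, so it suffices to treat the $O(2^{4\nu})$ grid rectangles. By Bernstein's inequality each of them violates the bound with probability at most $2^{-6\nu}$, if $C$ is large. These probabilities are summable over all cells, and the Borel -- Cantelli lemma applies. $\quad\square$

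\medskip
We record a consequence. Let $p\in[q/2,3q/2]$ and $|h|\le\ell\sqrt\ka/n$, and suppose that
\[
n'-n=O(\theta n),\qquad p'-p=O(\theta\sqrt\ka/n),\qquad h'-h=O(\theta^{1/2}\ell\sqrt\ka/n).
\]
Then
\begin{equation}\label{cont}
\ka^{-m/4}\,|T_i(n',p',h')-T_i(n,p,h)|=O(\ell^{-23}),\qquad\ka^{-m/4}\,|T_i(n,p,h)|=O(\ell^2).
\end{equation}
Indeed, the rectangles defining the two values of $T_1$ differ by a bounded number of rectangles of area $O(\theta^{1/2}\ell\sqrt\ka)$. Hence these values differ by $O(\ka^{1/4}\theta^{1/4}\ell)=O(\ka^{1/4}\ell^{-24})$, and each is $O(\ka^{1/4}\ell)$. The bounds for $T_2$ follow by integration.

\medskip\noindent{\bf Proof of Lemma \ref{red}.} Lemma \ref{osc} gives $z=O(\sqrt\ell)$. Put $p'=k/n'$, $D=S_{n'}(p')$ and $h'=p'-U_{k:n'}$. By Lemma \ref{osc} we have $N_{n'}(2q)>k$, so $U_{k:n'}\le2q$. Both $D$ and $n'h'=S_{n'}(U_{k:n'})$ are therefore $O(\sqrt{\ka\ell})$. In particular $U_{k:n'}=q(1+O(\theta))$, and another application of Lemma \ref{osc} gives
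\begin{equation}\label{hh}
n'h'-S_n(q)=O(\sqrt{\theta\ka\ell}),\qquad\text{so that}\qquad h'-z\sqrt\ka/n=O(\sqrt{\theta\ka\ell}/n).
\end{equation}

First let $H(u)=u$. For all $u$ between $0$ and $h'$,
\[
N_{n'}(p'-u)-k=D-n'u-T_1(n',p',u).
\]
The left side vanishes at $u=h'$. Hence
\[
n'R_1(n',k)=D-n'h'=T_1(n',p',h').
\]
Integration by parts in \eqref{rep2} gives, for either sign of $h'$,
\begin{align*}
n'^2R_2(n',k)&=\tfrac12D^2-n'\int_0^{h'}\bigl(N_{n'}(p'-u)-k\bigr)\,du\\
&=T_2(n',p',h')+\tfrac12T_1(n',p',h')^2 .
\end{align*}
The last term is $O(\ka^{1/2}\ell^2)$, which is negligible after division by $\ka^{3/4}$. Since $k=\ka(1+O(\theta))$, the assertion follows from \eqref{cont} and \eqref{hh}.

For general $H$, condition $[B]$ and the mean value theorem give
\[
H(u)-H(p')=v(p')(u-p')\bigl\{1+O\bigl((\ell/\ka)^{\lambda/2}\bigr)\bigr\}
\]
for $u$ between $p'$ and $U_{k:n'}$. The integral in \eqref{rep2} involves $|D|=O(\sqrt{\ka\ell})$ observations. So $\rho_i(n',k)$ differs from its value in the uniform case by $O(\ka^{1/4-\lambda/2}\ell^{3/2})$. This is $O(\ell^{-20})$ because $\lambda>1/2$. $\quad\square$

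\medskip\noindent{\bf Proof of Lemma \ref{win}.} In a cell let $\omega$ be the largest power of $2$ not exceeding $\nu^{-100}$, so that $\omega\asymp\theta$. Round $n$ down to a multiple $\bar n$ of $\omega2^\mu$. Round $p$ and $h=z\sqrt\ka/n$ towards zero to multiples $\bar p,\bar h$ of $\omega2^{\nu/2-\mu}$. By \eqref{cont} this changes $\ka^{-m/4}T_i$ by $O(\ell^{-23})$. It changes $\ka^{-m/4}s_i(nh)\sqrt\ell=s_i(z)\sqrt\ell$ by no more than this order. So it suffices to consider the rounded triples, of which there are $2^{\nu(1/2+o(1))}$ in a cell. The case $\bar h=0$ is trivial. If $\bar h\ne0$, then $|\bar n\bar h|=2^{\nu(1/2+o(1))}$.

We can write
\[
T_i(\bar n,\bar p,\bar h)=\pm|\bar n\bar h|^{i-1}\int\varphi\,dS_{\bar n},
\]
where $\varphi$ vanishes outside the interval between $\bar p$ and $\bar p-\bar h$. On that interval $\varphi=1$ if $i=1$, and $\varphi$ falls linearly from $1$ at $\bar p$ to $0$ at $\bar p-\bar h$ if $i=2$. Thus $0\le\varphi\le1$, and
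\[
V:=\bar n\int\varphi^2=\frac{|\bar n\bar h|}{m},\qquad
W(\bar p):=\frac{|T_i(\bar n,\bar p,\bar h)|}{s_i(\bar n\bar h)}=V^{-1/2}\Bigl|\int\varphi\,dS_{\bar n}\Bigr| .
\]

For (c), Bernstein's inequality gives
\[
\PP\Bigl(W(\bar p)>(1+\delta/2)\sqrt{\nu\log2}\Bigr)\le2^{-\nu\{(1+\delta/2)^2/2+o(1)\}}.
\]
For large $\nu$, the sum of these probabilities over a cell is at most $2^{-\delta\nu/4}$. Only $O(\nu)$ cells with a given $\nu$ contain base points with $\ka\ge n^c$. So (c) follows from the Borel -- Cantelli lemma.

For (a) and (b) we compare the sample with a Poisson process of intensity $\bar n$. On $[0,1/2]$, which contains all intervals in question, the law of the sample point process has a bounded density with respect to the Poisson law. Indeed, if $\Pi_t$ is a Poisson variable with mean $t$, the density at a configuration of $l$ points is
\[
\PP(\Pi_{\bar n/2}=\bar n-l)\big/\PP(\Pi_{\bar n}=\bar n)\le C.
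\]
For the Poisson process, the variables $W(\bar p+l|\bar h|)$, $l=1,\dots,M$, are independent and identically distributed. The centered Poisson integral $Y$ of $\varphi$ has variance $V=2^{\nu(1/2+o(1))}$, and
\[
\log\EE e^{tY}=\bar n\int(e^{t\varphi}-1-t\varphi)=\tfrac12Vt^2\bigl(1+O(|t|)\bigr),\qquad|t|\le1 .
\]
The G\"artner -- Ellis theorem \cite[Theorem 2.3.6]{dz}, applied along an arbitrary sequence of rounded triples with $\nu\to\infty$, therefore gives, uniformly,
\[
\PP\Bigl(W>(1-\delta/2)\sqrt{\nu\log2}\Bigr)=2^{-\nu\{(1-\delta/2)^2/2+o(1)\}}.
\]
The Berry -- Esseen bound for $Y$ is $O(V^{-1/2})$, so also $\PP(W\le\nu^{-25})\ge\nu^{-26}$ for large $\nu$.

Take $M=\lfloor2^{\nu/2}\nu^{-202}\rfloor$ with the first event, and $M=\lfloor2^{\nu/5}\rfloor$ with the second. In either case, the probability that the event fails at all the points $\bar p+l|\bar h|$, $1\le l\le M$, is at most $C\exp(-2^{c'\nu})$ for the original sample, where $c'=c'(\delta)>0$. This is summable over all rounded triples and all cells. Hence, with probability one, for large $n$ every such run of $M$ points contains a point at which the event occurs.

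Finally, $M|\bar h|=o(q\theta^2)$ in the first case and $M|\bar h|=o(q\ka^{-1/4})$ in the second. So each interval in (a) or (b) contains a whole run. The first event yields (a). The second yields (b), because $\ka^{-m/4}s_i(\bar n\bar h)\le\ell^{3/2}$. $\quad\square$

\begin{thebibliography}{99}

\bibitem{ac} Ahidar-Coutrix, A. (2026). Bahadur--Kiefer theory for the sliced quantile process. arXiv:2612.23403.

\bibitem{bah} Bahadur, R.R. (1966). A note on quantiles in large samples. {\it Ann. Math. Statist.} {\bf 37}, 577--580.

\bibitem{chanda} Chanda, K.C. (1992). Bahadur--Kiefer representation properties of intermediate order statistics. {\it Statist. Probab. Lett.} {\bf 14}, 175--178.

\bibitem{ccfsz} Cs\'aki, E., Cs\"org\H o, M., F\"oldes, A., Shi, Z. and Zitikis, R. (2002). Pointwise and uniform asymptotics of the Vervaat error process. {\it J. Theoret. Probab.} {\bf 15}, 845--875.

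\bibitem{dm} Deheuvels, P. and Mason, D.M. (1990). Bahadur--Kiefer-type processes. {\it Ann. Probab.} {\bf 18}, 669--697.

\bibitem{dz} Dembo, A. and Zeitouni, O. (1998). {\it Large Deviations Techniques and Applications}, 2nd ed. Springer, New York.

\bibitem{ein} Einmahl, J.H.J. (1996). A short and elementary proof of the main Bahadur--Kiefer theorem. {\it Ann. Probab.} {\bf 24}, 526--531.

\bibitem{em} Einmahl, J.H.J. and Mason, D.M. (1988). Strong limit theorems for weighted quantile processes. {\it Ann. Probab.} {\bf 16}, 1623--1643.

\bibitem{gh} Gribkova, N. and Helmers, R. (2011). On the Bahadur--Kiefer representation for intermediate sample quantiles. arXiv:1106.2260.

\bibitem{k67} Kiefer, J. (1967). On Bahadur's representation of sample quantiles. {\it Ann. Math. Statist.} {\bf 38}, 1323--1342.

\bibitem{k70} Kiefer, J. (1970). Deviations between the sample quantile process and the sample df. In {\it Nonparametric Techniques in Statistical Inference} (M.L. Puri, ed.), 299--319. Cambridge Univ. Press.

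\bibitem{sho} Shorack, G.R. (1982). Kiefer's theorem via the Hungarian construction. {\it Z. Wahrsch. Verw. Gebiete} {\bf 61}, 369--373.

\bibitem{stute} Stute, W. (1982). The oscillation behavior of empirical processes. {\it Ann. Probab.} {\bf 10}, 86--107.

\bibitem{watts} Watts, V. (1980). The almost sure representation of intermediate order statistics. {\it Z. Wahrsch. Verw. Gebiete} {\bf 54}, 281--285.

\end{thebibliography}

\end{document}
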